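# Almost Uniqueness in Signal Inpainting from Fourier Magnitudes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inpainting from Fourier magnitudes asks for the missing samples of a real signal of length $L$, given its other samples and the magnitudes of its discrete Fourier transform. Krémé, Deleforge, Magron and Bahrman showed that a gap of $d<(L-1)/3$ consecutive samples is uniquely determined, except for a set of signals with fewer than $L$ degrees of freedom. We prove this in a few lines, for all $d\le L/3$, by observing that the first $d+1$ autocorrelation lags give equations in echelon form. A separate short argument extends the result to any set of fewer than $L/2$ missing samples.

## 1. Introduction and problem setting

In signal inpainting [1], one seeks to fill in samples that were lost or corrupted, for instance by clicks in a recording. Bahrman, Krémé, Magron and Deleforge [2] studied this task when the Fourier magnitudes of the complete signal are available.

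Let $x\in\mathbb R^L$, with time and frequency indices taken modulo $L$. Let $\hat x=\Phi x$ be its unitary discrete Fourier transform (DFT):
$$\hat x(f)=L^{-1/2}\sum_n x_n e^{-2\pi i fn/L}.$$
We write $\bar v$ for the set of the $d\ge1$ missing indices and $v$ for its complement. The problem is:
$$\text{Find } x'\in\mathbb R^L \text{ such that } |\Phi x'|=|\Phi x| \text{ and } x'_v=x_v. \tag{1}$$
Let $V$ be the $d$-dimensional space of real signals that vanish outside $\bar v$. The signals for which (1) has more than one solution form the set
$$\mathcal E=\bigl\{x\in\mathbb R^L : |\Phi(x+a)|=|\Phi x| \text{ for some } a\in V\setminus\{0\}\bigr\}.$$

For the zero-padded DFT, uniqueness given some of the samples is well understood; see [3], [4] and the review [5]. Without padding, Yuan and Wang [6] treated a gap of up to about $L/4$ samples, using the large lags of the autocorrelation, which are affine in the unknowns. The supplement [7] to [2] reached $d<(L-1)/3$, and it contains the only earlier proof of that bound we know of. It changes variables to turn the magnitude equations into one phase constraint per frequency. Some of these constraints may be vacuous, so it bounds their number by counting conjugate pairs of zeros of a z-transform, in a way that depends on the parity of $L$. It then adds up degrees of freedom over a family of linear systems of varying rank.

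We use the *small* lags $0,\dots,d$ of the autocorrelation. The resulting equations never lose rank, so the change of variables, the count of zeros and the parity distinction all disappear. From [7] we keep the idea of treating the difference $a$ as an extra unknown and counting dimensions, an approach that [7] relates to [8]. Triangular systems drawn from the autocorrelation appear in [3], [6], where they serve to solve for the missing samples. Projecting a regular level set is the usual pattern of transversality arguments [9].

Throughout, the number of degrees of freedom of a set means its Hausdorff dimension. We use the elementary fact that a smooth image of an $m$-dimensional manifold has dimension at most $m$, because smooth maps are locally Lipschitz. Such an image is a null set of $\mathbb R^L$ when $m<L$.

Section 2 contains the whole proof of the theorem of [7]. Section 3 is an independent complement on non-contiguous samples, and Section 4 concludes.

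## 2. Almost uniqueness: statement and proof

**Theorem 1.** *If $\bar v$ consists of $d\le L/3$ consecutive indices, then $\mathcal E$ is contained in the projection of a smooth manifold of dimension $L-1$. In particular, $\mathcal E$ has fewer than $L$ degrees of freedom, and (1) has a unique solution for almost every $x$.*

*Proof.* Let $S$ be the circular shift, $(Sx)_n=x_{n-1}$. It preserves Fourier magnitudes, so we may take $\bar v=\{d,\dots,2d-1\}$. By Parseval's identity, the autocorrelation
$$r_k(x)=\langle x,S^kx\rangle=\sum_f|\hat x(f)|^2\cos(2\pi kf/L)$$
depends only on $|\Phi x|$. Hence $\mathcal E$ lies in the projection to $\mathbb R^L$ of the set $\mathcal M$ of pairs $(x,a)\in\mathbb R^L\times(V\setminus\{0\})$ that satisfy
$$r_k(x+a)-r_k(x)=\langle x,\;S^ka+S^{-k}a\rangle+r_k(a)=0,\qquad k=0,\dots,d. \tag{2}$$

The gradient of the $k$-th equation with respect to $x$ is $S^ka+S^{-k}a$. Since $3d\le L$, these shifts of $a$ stay within $\{0,\dots,L-1\}$ without wrapping around. So if the last nonzero entry of $a$ is at position $p$, then that of $S^ka+S^{-k}a$ is at position $p+k$. These positions are distinct, so the $d+1$ gradients are linearly independent. By the implicit function theorem, $\mathcal M$ is a smooth manifold of dimension $(L+d)-(d+1)=L-1$. $\blacksquare$

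*Remark 1 (number of lags).* The proof shows that the $d+1$ numbers $r_0(x),\dots,r_d(x)$, together with $x_v$, already determine the $d$ missing samples of almost every signal. If we center the gap and keep all lags $0\le k\le\lfloor (L-d)/2\rfloor$, the same proof gives $\dim\mathcal E\le\lceil (L+3d)/2\rceil-1$. This is one less than the count obtained for even $L$ inside the proof in [7].

*Remark 2 (the word "manifold").* The statement in [7] calls $\mathcal E$ itself a manifold. What is proved and used there is the dimension bound, and the word should be read in that sense.

Indeed, let $d\ge2$ and let $R$ be the circular time reversal that maps the gap onto itself. The subspaces $W_\pm=\{x:\pm Rx-x\in V\}$ contain the $R$-symmetric and $R$-antisymmetric signals respectively, so together they span $\mathbb R^L$. Both contain the unit impulse at the first missing index. Every $x\in W_\pm$ near this impulse lies in $\mathcal E$, with second solution $\pm Rx$. A tangent space to $\mathcal E$ at the impulse would thus be all of $\mathbb R^L$, so $\mathcal E$ cannot be a smooth submanifold of lower dimension.

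## 3. Non-contiguous samples: statement and proof

The formulation in [2] allows the missing samples to be scattered, whereas the theorem of [7] concerns a single gap. An explicit parametrization covers the general case and raises the admissible fraction to one half. Equation (3) below is the phase constraint of [7], solved for $\hat x$. Inequality (4) is the classical Frobenius-norm estimate for time and frequency limiting, as used by Donoho and Stark [10].

**Theorem 2.** *For any set $\bar v$ of $d<L/2$ indices, $\mathcal E$ has fewer than $L$ degrees of freedom, and is therefore a null set.*

*Proof.* Let $x\in\mathcal E$, and write a second solution as $x-2a$ with $a\in V\setminus\{0\}$. The set $\Omega=\{f:\hat a(f)\ne0\}$ satisfies $\Omega=-\Omega$ and has $s\ge1$ elements. For $f\in\Omega$, the number $\hat x(f)/\hat a(f)$ is equidistant from $0$ and $2$. Hence
$$\hat x(f)=\bigl(1+i\,t(f)\bigr)\,\hat a(f),\qquad f\in\Omega, \tag{3}$$
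where $t$ is real, and $t(-f)=-t(f)$ because $x$ and $a$ are real. Thus $x$ is the value of a polynomial map, depending only on $\Omega$, at three arguments:

- the restriction of $\hat x$ to the complement of $\Omega$, which is conjugate-symmetric and so lies in a real space of dimension $L-s$;
- the odd function $t$ on $\Omega$, which lies in a space of dimension at most $s/2$;
- the signal $a$, which lies in the space $V_\Omega$ of elements of $V$ whose DFT vanishes outside $\Omega$.

Let $e_1,\dots,e_m$ be an orthonormal basis of $V_\Omega$. Each row of $\Phi$, restricted to $\bar v$, has squared norm $d/L$. Parseval's identity and then Bessel's inequality give
$$m=\sum_{f\in\Omega}\sum_{j=1}^m|\hat e_j(f)|^2\le \frac{sd}{L}<\frac s2. \tag{4}$$
The three dimensions therefore sum to less than $L$. There are finitely many sets $\Omega$, so $\mathcal E$ is covered by finitely many polynomial images of spaces of dimension less than $L$. $\blacksquare$

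*Remark 3 (sharpness).* The fraction one half cannot be increased. The data in (1) amount to the polynomial map
$$x\mapsto\bigl(x_v,\,|\hat x(0)|^2,\dots,|\hat x(\lfloor L/2\rfloor)|^2\bigr),$$
which has fewer than $L$ components when $d>\lfloor L/2\rfloor+1$. Its Jacobian attains its largest rank on an open set of full measure. By the constant rank theorem, (1) then has infinitely many solutions at every point of that set.

## 4. Conclusion

The almost uniqueness theorem of [7] follows from the linear independence of the vectors $S^ka+S^{-k}a$ for $0\le k\le d$. In this proof, the fraction one third is the room needed to shift the gap by its own length in both directions. It is not a limit of the problem: the true threshold is one half, up to a bounded number of samples, wherever the missing samples lie. Neither argument provides an efficient or stable reconstruction method.
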